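# A Shannon-capacity threshold for free fairness in smooth recommendation markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenwood, Chiniah and Garg observed that item fairness can cost users almost nothing when their tastes are diverse. We determine how much diversity this takes in their max-min model. We assume a *smooth* user population. This class includes log-linear utilities built from $d$ independent bounded attributes, or from suitably normalized strongly log-concave embeddings in dimension $d$. The threshold is the Shannon capacity $C$ of the channel that takes an item to its audience.

Let $C$ and $\log n$ grow linearly in $d$, and require a fixed fraction $\gamma<1$ of optimal item fairness. (a) If $\log n\le C-\Omega(d)$, some catalogs of $n$ items make fairness exactly free, even when item qualities differ by a factor $e^{o(d)}$. (b) If $\log n\ge C+\Omega(d)$, then for *every* catalog, independent log-uniform qualities whose spread grows arbitrarily slowly cost the worst-off user a fraction $\gamma-o(1)$ of her utility, with high probability. This is the largest possible loss.

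For random spherical embeddings with bounded qualities and lists of $k\gg d$ items, we compute the entire limiting tradeoff curve. Its phase transition is at $\log(n/k)\sim C$.

## 1 Introduction

A recommender that shows each user her favorite item can leave many items with no audience. Item fairness constraints repair this by diverting users from items they prefer. Greenwood, Chiniah and Garg [1] studied the resulting loss to the worst-off user, when every item must receive a fraction $\gamma$ of the best achievable item guarantee. For two user types with opposite rankings and $\gamma=1$, they proved that the loss falls as the types become balanced. In their experiments the loss stayed small until $\gamma$ approached 1. They named this phenomenon "free fairness." Seputis, Timans and Verma [2] later saw it fail in experiments with several recommendations per user, and left a formal characterization open.

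The basic quantitative questions remain. *How diverse must users be for fairness to be free? What is the right measure of that diversity? What happens when there is too little of it?*

The difficulty is that both objectives are minima, and the tradeoff depends on the global structure of the catalog. Large populations with many types admit no general closed form. We make three contributions.

**A sharp threshold.** We view each item as a probability distribution over users, its audience, and measure diversity by the Shannon capacity $C$ of this family. Consider a smooth population in high dimension, and fix $\gamma<1$. Below roughly $e^C$ items, suitable catalogs make fairness exactly free despite large quality differences. Above roughly $e^C$ items, no catalog does: slowly growing random quality differences force the worst possible tradeoff (Theorem 1, Corollary 1). We also give a criterion that decides, for any one catalog in a smooth population, whether free fairness survives changes in quality (Theorem 2).

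**The exact tradeoff for long lists.** For random spherical embeddings, bounded i.i.d. qualities and lists much longer than the dimension, we find the limiting price of fairness at every $\gamma<1$. The formula covers both utility-based and exposure-based item fairness. The utility-based price never increases with diversity (Theorem 3).

**When misestimation matters.** Suppose some users are seen only through a signal whose capacity is well below $\log n$, and that the signals also form a smooth population. For the catalogs that make fairness free, it stays free as long as a constant fraction of users is fully known. If no user is fully known, random qualities make it maximally costly (Theorem 4).

## 2 Formal model

**Users, items, and utilities.** Users form a probability space $(X,\mu)$. The model of [1] is the case where $\mu$ is uniform on a finite set.

A *population* consists of $(X,\mu)$ and a positive function $\ell_y$ with $\int\ell_y\,d\mu=1$ for each possible item $y\in Y$. The probability measure $P_y=\ell_y\mu$ is the item's *audience*.

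A *catalog* is a list $y_1,\dots,y_n$ with $n\ge2$, and we write $\ell_j,P_j$ for item $j$. The item has *quality* $q_j=e^{b_j}$. Recommending it to user $x$ gives both sides utility
$$w_j(x)=q_j\ell_j(x).$$
Every positive utility matrix factors in this way. The *spread* of the qualities is $\max_j b_j-\min_j b_j$.

**Fairness objectives.** A policy $\rho$ assigns each user a distribution over items. The normalized utilities of [1] become
$$U(x)=\frac{\sum_j\rho_j(x)w_j(x)}{\max_j w_j(x)},\qquad I_j=\int\rho_j\,dP_j .$$
Let $U_{\min}=\inf_xU(x)$ and $I^*=\max_\rho\min_jI_j$. The *price of fairness* at level $\gamma\in[0,1]$ is
$$\pi(\gamma)=1-\max\{U_{\min}:\ I_j\ge\gamma I^*\text{ for all }j\}.$$
The maxima are attained, by weak-$*$ compactness. Following an optimal item-fair policy with probability $\gamma$, and showing favorites otherwise, gives
$$0\le\pi(\gamma)\le\gamma .$$

**Diversity.** For a finitely supported distribution $\nu$ on $Y$, let $P_\nu=\sum_y\nu(y)P_y$. The *capacity* of the population is
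$$C=\sup_\nu\sum_y\nu(y)\,D(P_y\|P_\nu),$$
where $D$ is relative entropy. Logarithms are natural. The capacity is zero exactly when all users have proportional utilities.

**Smoothness.** A *margin* of item $y$ is a function
$$Z=\log\max_hc_h\ell_{y_h}-\log\ell_y\qquad\text{or}\qquad Z=\log\sum_hc_h\ell_{y_h}-\log\ell_y,$$
with finitely many $y_h\in Y$ and $c_h>0$. It measures how far $y$ trails its competitors. Write $g(b)=P_y(Z\le b)$.

The population is *$(s,\Delta)$-smooth*, where $s>0$ and $\Delta\ge0$, if the following hold for every $y$, every margin of $y$, every real $b$ and every $t>0$:

- **(S1)** Under $P_y$, each of the events $Z\ge\mathbb EZ+t$ and $Z\le\mathbb EZ-t$ has probability at most $e^{-t^2/(2s^2)}$.
- **(S2)** $\displaystyle t^2g(b)\log\frac1{g(b+t+\Delta)}\le2s^2\,[\,g(b+t+\Delta)-g(b-\Delta)\,]$, where the left side is read as 0 if $g(b)=0$.

**Discussion.** Condition (S1) says that margins concentrate. Condition (S2) says that an item which wins a small part of its audience must lose a further part only narrowly. Both restrict the population, and neither restricts which catalog is chosen from $Y$. The log-quality $b_j$ plays the role of the item bias in a factor model.

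## 3 Theoretical framework

The item utilities $I_j$ do not involve qualities, and they have a statistical meaning. Draw a user from the audience of an unknown item, and treat her recommendation as a guess of that item. Then $I_j$ is the probability of a correct guess when the item is $j$. So an optimal item-fair policy is a minimax test, and it has a least favorable prior.

Users, in contrast, do care about quality. Let
$$Z_j=\log\max_{h\ne j}w_h-\log\ell_j,\qquad g_j(b)=P_j(Z_j\le b).$$
Item $j$ is within a factor $e^{-t}$ of a user's favorite exactly when $Z_j\le b_j+t$. Note that $g_j$ does not depend on $b_j$.

**Proposition 1.** *For every population and catalog there is a probability vector $\lambda$, not depending on the qualities, with $I^*=\int\max_j\lambda_j\ell_j\,d\mu$. For all qualities and all $t>0$,*
$$\sum_j\lambda_jP_j(Z_j<b_j)\le I^*,\tag{1}$$
$$\pi(\gamma)\ge(1-e^{-t})\sum_j\lambda_j\Big(\gamma-\frac{g_j(b_j+t)}{I^*}\Big)_+ .\tag{2}$$

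Inequality (1) limits what items can obtain from users who favor them. Inequality (2) charges users for the shortfall. To control $g_j$ we use smoothness, which holds in two standard families.

**Proposition 2.**

*(i) Suppose $\mu$ has density $e^{-\Psi}$ on $\mathbb R^d$ with $\nabla^2\Psi\succeq\Sigma^{-1}$, and $\ell_y(x)\propto e^{\langle x,y\rangle}$. If $(y-y')^\top\Sigma(y-y')\le s^2$ for all $y,y'\in Y$, the population is $(s,0)$-smooth.*

*(ii) Suppose $\mu$ is a product of $d$ probability measures, and $\ell_y(x)\propto\exp\sum_{i=1}^df_i(x_i,y)$ with $|f_i|\le B$. Then the population is $(4B\sqrt d,\,4B)$-smooth.*

Throughout, $\epsilon\in(0,1/2)$ is arbitrary, and for $z\in(0,1]$ we put
$$L(z)=\log\frac1\epsilon+\Delta+\frac{2s}{\epsilon^2\sqrt{1+\log(1/z)}} .$$
The next result is our main tool.

**Proposition 3.** *Fix any catalog in an $(s,\Delta)$-smooth population, and let $b_1,\dots,b_n$ be independent.*

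*(i) If each $b_j$ has density at most $1/\sigma$, then with probability at least $1-L(I^*)/(\epsilon\sigma)$,*
$$\pi(\gamma)\ge\gamma(1-I^*)-4\epsilon\qquad\text{for all }\gamma\in[0,1].$$

*(ii) Suppose $\Delta=0$, $I^*<1/2$, and each $b_j$ is uniform on an interval of length $\sigma$. If $0<c\le\min\{\frac12,\frac{\sigma^2}{16s^2}\log\frac1{2I^*}\}$, then*
$$\mathbb E\,\pi(1-c/16)\ge(1-e^{-c\sigma/16})\,c/8 .$$

The term $\gamma(1-I^*)$ cannot be improved. With identical users, $I^*=1/n$ and $\pi(\gamma)\le\gamma(1-1/n)$.

The important feature of $L$ is its denominator. When $s=O(\sqrt d)$, $\Delta=O(1)$ and $I^*=e^{-\Omega(d)}$, the quantity $L(I^*)$ is bounded. Bounded quality differences then decide the tradeoff, although tastes may change utilities by exponential factors. The three propositions are proved in Appendix A.

## 4 User diversity and the threshold for free fairness

**Example 1.** Let users and items be strings in $\{0,1\}^d$, with $\mu$ uniform. Each attribute on which a user and an item agree multiplies utility by $0.89$, and each disagreement multiplies it by $0.11$. This is a finite population of $m=2^d$ user types, and it is smooth by Proposition 2(ii).

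An item's audience is a noisy copy of its string, so $C$ is the capacity of $d$ binary symmetric channels, and $e^C\approx\sqrt m$. With far fewer than $\sqrt m$ items, audiences can be nearly disjoint. Each item is then the clear favorite of the users who supply almost all of its utility. With far more items, audiences must overlap, and we will see that quality then decides who wins the shared users. $\square$

**Theorem 1.** *Consider an $(s,\Delta)$-smooth population of finite capacity $C$. Let $u,\sigma>0$, and suppose that $\eta:=e^{-u}+e^{-u^2/(2s^2)}<1/2$.*

*(i) If $\log n\le C-2u-\sigma-2$, there is a catalog of $n$ items such that*
$$\pi(\gamma)=0\qquad\text{for all }\gamma\le1-2\eta\text{ and all qualities of spread at most }\sigma .$$

*(ii) If $\log n\ge C+2u$, then every catalog of $n$ items has $I^*\le\eta$. If moreover the $b_j$ are independent with densities at most $1/\sigma$, then with probability at least $1-L(\eta)/(\epsilon\sigma)$,*
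$$\gamma-\eta-4\epsilon\le\pi(\gamma)\le\gamma\qquad\text{for all }\gamma\in[0,1].$$

*Proof sketch.* For (i), we sample $2n$ items from a nearly capacity-achieving distribution and keep the better half. For (ii), the strong converse of channel coding makes $I^*$ small. This alone says nothing about the price, because the fairness requirement $\gamma I^*$ shrinks with it.

The further step is Proposition 3. By (S2), an item's captured audience passes from far below $I^*$ to far above $I^*$ within a short window of log-quality. A random quality rarely falls in that window. By (1), few items lie above it, as weighted by $\lambda$. So almost all lie below it, and (2) applies. The full proof is in Appendix B. $\square$

**Corollary 1.** *Consider smooth populations indexed by $d\to\infty$, with $s=O(\sqrt d)$, $\Delta=O(1)$ and $C/d\to C_0<\infty$. Let $(\log n)/d\to R\in(0,\infty)$, let the $b_j$ be i.i.d. uniform on $[0,\sigma]$, and fix $\gamma\in(0,1)$.*

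- *If $R<C_0$ and $\sigma=o(d)$, some catalogs have $\pi(\gamma)=0$ for all large $d$.*
- *If $R>C_0$ and $\sigma\to\infty$, however slowly, then $\pi(\gamma)\to\gamma$ in probability for every sequence of catalogs.*
- *If $R>C_0$, $\Delta=0$ and $\sigma>0$ is fixed, however small, then there is $\gamma_0<1$ such that $\liminf\mathbb E\,\pi(\gamma_0)>0$ for every sequence of catalogs.*

For example, take users $x\sim N(0,\tau^2\mathrm{Id})$, items with $|y|^2\le d$, and $\ell_y\propto e^{\langle x,y\rangle}$. This is the Gaussian channel, so the threshold is $n\approx(1+\tau^2)^{d/2}$.

Theorem 1 concerns the size of the catalog. To classify one given catalog, define
$$e_j(\sigma)=P_j\Big(\max_{h\ne j}\ell_h\ge e^{-\sigma}\ell_j\Big).$$
This is the part of item $j$'s audience that a competitor could take with a quality advantage of $e^\sigma$.

**Theorem 2.** *Fix any catalog in an $(s,\Delta)$-smooth population, and let $\sigma\ge0$ and $K=3(1+s+\Delta)/\epsilon^3$.*

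- *If $e_j(\sigma)\le\epsilon$ for every $j$, then $\pi(\gamma)=0$ for all $\gamma\le1-\epsilon$ and all qualities of spread at most $\sigma$.*
- *Otherwise, some qualities of spread at most $\sigma+K$ give $\pi(\gamma)\ge\gamma/2-4\epsilon$ for all $\gamma$.*

Thus, up to the slack $K$, the worst-case price is either zero or at least about $\gamma/2$. Two items with the same audience show that the factor $1/2$ is best possible. The proof is in Appendix B.

## 5 Long lists and the exact tradeoff

Now let each user receive $k$ distinct items. A policy is a vector $\rho(x)\in[0,1]^n$ with sum $k$. We normalize user utility by the sum $T(x)$ of her $k$ largest utilities, and keep the definitions of $I_j$, $I^*$ and $\pi$. We write $\pi^{\exp}$ for the price when $I_j$ is replaced by the *exposure* $\int\rho_j\,d\mu$.

Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$, and let
$$\ell_y(x)\propto e^{\beta d\langle x,y\rangle}.$$
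The fixed parameter $\beta>0$ sets the strength of individual taste. Item vectors are i.i.d. uniform on the sphere. Qualities are i.i.d., independent of the vectors, with a fixed law on $[1,q_{\max}]$. Write $q_{\min}$ for the essential infimum of that law, and $\|q\|_\theta=(\mathbb Eq^\theta)^{1/\theta}$.

**Theorem 3.** *In this model let $d\to\infty$, with $k/d\to\infty$ and $\frac1d\log(n/k)\to R\in(0,\infty)$. Put*
$$\theta=\frac{\sqrt{e^{4R}-e^{2R}}}{\beta}.$$
*Then $\theta\le1$ exactly when $R\le\lim C/d$. For each $\gamma\in(0,1)$, the following limits hold in probability.*

*(i) If $\theta\le1$, then $\pi(\gamma)\to0$ and $\pi^{\exp}(\gamma)\to0$.*

*(ii) If $\theta>1$, put $p=\theta/(\theta-1)$. Let $a_\gamma(q)=\max\{\gamma,cq^{\theta-1}\}$, with $c>0$ chosen so that $\mathbb E\,a_\gamma(q)^p=1$. Then*
$$1-\pi(\gamma)\to V_\theta(\gamma):=\frac{\mathbb E[q\,a_\gamma(q)]}{\|q\|_\theta},\qquad 1-\pi^{\exp}(\gamma)\to V_\theta(\gamma^{1/p}).$$

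*(iii) $V_\theta(\gamma)$ is nonincreasing in $\theta$. It is less than 1 exactly when $\gamma>(q_{\min}/\|q\|_\theta)^{\theta-1}$.*

*Proof sketch.* Near the end of a user's list, her utilities have a Pareto tail of index $\theta$. For $\theta>1$, multiplying an item's exposure by $t$ therefore multiplies its best possible utility by $t^{1/p}$. This reduces the problem to a one-dimensional concave program. Its optimum is implemented by showing each item to a spherical cap of users. The full proof is in Appendix C. $\square$

So for every nonconstant quality law, the limiting price vanishes at all $\gamma<1$ exactly when $R\le\lim C/d$. By (iii), stronger individual tastes and longer lists can only lower the limiting utility-based price.

Appendix C also shows that $V_\theta(\gamma)\ge(1-\gamma^p)^{1/p}$. Just above capacity $p$ is large, so any substantial loss is confined to $\gamma$ near 1. For instance, at $\theta=1.1$ the limiting price at $\gamma=0.9$ is below $4\%$ for every quality law. This resembles the curves measured in [1].

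## 6 Uncertainty and the threshold

We return to single recommendations. Suppose a fraction $\alpha$ of users, chosen independently of taste, is observed only through a signal. For these users the platform uses the posterior means
$$\hat\ell_y=\mathbb E[\ell_y(x)\mid\text{signal}].$$
The signals form a population of their own, with capacity $\hat C\le C$ by data processing.

Let $\hat\pi$ be the price of fairness in the resulting market. It measures the loss in expected true utility, relative to the platform's best guess for each user. It is therefore the harm that item fairness adds to the harm of misestimation.

**Theorem 4.** *Suppose the true population and the signal population are both $(s,\Delta)$-smooth. With the notation of Theorem 1, suppose*
$$\hat C+2u\le\log n\le C-2u-\sigma-2,$$
*and take the catalog constructed for Theorem 1(i).*

*(i) If $\alpha<1$, then $\hat\pi(\gamma)=0$ for all $\gamma\le1-3\eta/(1-\alpha)$ and all qualities of spread at most $\sigma$.*

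*(ii) If $\alpha=1$ and the $b_j$ are i.i.d. uniform on $[0,\sigma]$, then with probability at least $1-L(\eta)/(\epsilon\sigma)$ we have $\hat\pi(\gamma)\ge\gamma-\eta-4\epsilon$ for all $\gamma$.*

The smoothness assumption holds, for example, when the signal reveals a fixed subset of the attributes in Proposition 2(ii). The proof is in Appendix B.

The misestimation theorem of [1] shows severe harm to cold-start users at $\gamma=1$. In the setting of Theorem 4, a small relaxation of $\gamma$ removes all added harm, provided some constant fraction of users is well known.

## 7 Related work

The closest work is [1], from which we take the objectives and the questions. Its diversity theorem treats two opposed types at $\gamma=1$. Its authors name richer populations and multiple recommendations as open directions. The empirical study [2] finds that exposure constraints become more costly as $k$ grows from 1 to 10. Those short lists lie outside the range of Theorem 3.

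Algorithms for two-sided fairness appear in [3, 4]. General worst-case bounds on the price of fairness go back to Bertsimas, Farias and Trichakis [5]. Glazner and Leshem [6] show that max-min fairness has vanishing welfare cost for broad classes of i.i.d. utilities, a setting without systematic quality differences. Peng et al. [7] show how tail indices determine the composition of one user's optimal list, which is related to the power laws in Theorem 3.

Several of our tools are classical:

- Least favorable priors are due to Wald [8].
- Theorem 1(i) and the bound $I^*\le\eta$ are Shannon's random coding argument [9] and the strong converse [10], in the information-spectrum style of [11].
- The use of set expansion follows the idea of the blowing-up lemma [12].
- The observation that a random weight rarely falls in a short critical window is the idea behind the isolation lemma [13].

To our knowledge, the link between capacity and the price of fairness, the lower bounds for arbitrary catalogs, and the limiting curve are new.

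## 8 Discussion

In smooth populations, diversity supports free fairness only for a limited number of items, and the logarithm of that number is a Shannon capacity. Below the limit, suitable catalogs tolerate very unequal qualities. Above it, a low measured price may only reflect nearly equal qualities. Designers should therefore compare diversity with catalog size, and should test whether a low price survives perturbations of the item biases.

**Limitations.** The free-fairness statements require $\gamma<1$, while the main theorems of [1] concern $\gamma=1$. Theorem 1(i) holds for suitably chosen catalogs, and a small catalog with duplicated items need not be free. Theorem 1(ii) concerns the worst-off user, and the users who pay may be rare under $\mu$. Theorem 3 is specific to spherical embeddings and long lists, and the exact curve for bounded $k$ remains open. We have not tested smoothness or estimated $C$ on data.

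## A Proofs of the Section 3 results

### A.1 Proof of Proposition 1

The achievable vectors $(I_j)$ form a compact convex set. By the minimax theorem,
$$I^*=\min_\lambda\max_\rho\sum_j\lambda_jI_j=\min_\lambda\int\max_j\lambda_j\ell_j\,d\mu .$$
Let $\lambda$ be a minimizer. Then every policy has $\sum_j\lambda_jI_j\le I^*$. Applying this to a policy that shows favorites gives (1).

For (2), take a policy that attains $\pi=\pi(\gamma)$. Let $m(x)=\sum_j\rho_j(x)\mathbf 1\{Z_j>b_j+t\}$. The items counted here are worth less than $e^{-t}$ times the user's favorite. So $U(x)\le1-(1-e^{-t})m(x)$, and
$$m(x)\le\frac{\pi}{1-e^{-t}} .\tag{3}$$
Since $I_j\ge\gamma I^*$,
$$\big(\gamma I^*-g_j(b_j+t)\big)_+\le\int\rho_j\mathbf 1\{Z_j>b_j+t\}\,\ell_j\,d\mu .$$
Multiply by $\lambda_j$ and sum over $j$. The right side is at most $\int m\max_j\lambda_j\ell_j\,d\mu\le I^*\pi/(1-e^{-t})$. $\square$

### A.2 Proof of Proposition 2

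Fix a margin $Z$ of $y$, and work under $P_y$. Write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. Let
$$f=\min\{1,(b+t-Z)_+/t\}.$$
By Jensen's inequality,
$$\operatorname{Ent}(f^2)\ge\mathbb E[f^2]\log\frac1{P_y(f>0)}\ge g(b)\log\frac1{g(b+t+\Delta)} .\tag{4}$$
So for (S2) it suffices to bound $\operatorname{Ent}(f^2)$ from above.

**Part (i).** The potential of $P_y$ differs from $\Psi$ by an affine function. The Bakry–Émery criterion [14] therefore gives
$$\operatorname{Ent}(F^2)\le2\,\mathbb E[\nabla F^\top\Sigma\nabla F]$$
for Lipschitz $F$. Almost everywhere, $\nabla Z$ is a convex combination of the vectors $y_h-y$, so $\nabla Z^\top\Sigma\nabla Z\le s^2$. Herbst's argument [14] gives (S1). Also $\nabla f=0$ almost everywhere outside $\{b<Z<b+t\}$. Hence $\operatorname{Ent}(f^2)\le2s^2t^{-2}[g(b+t)-g(b)]$, and (4) gives (S2).

**Part (ii).** Here $P_y$ is a product measure. Changing one coordinate changes each $\log\ell_{y_h}-\log\ell_y$, and hence $Z$, by at most $\Delta=4B$. McDiarmid's inequality [15] bounds each tail of $Z$ by $e^{-2t^2/(d\Delta^2)}$. This gives (S1), since $s^2=d\Delta^2$.

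For (S2), first consider any $F$ with $0\le a\le F\le a'$, and put $v=\mathbb EF^2>0$. Using $\log z\le z-1$,
$$\operatorname{Ent}(F^2)\le\frac{\operatorname{Var}(F^2)}v\le\frac{(a'^2-v)(v-a^2)}v\le(a'-a)^2 .$$
Entropy is subadditive over independent coordinates [15]. Thus $\operatorname{Ent}(f^2)\le\sum_i\mathbb E[\operatorname{osc}_i(f)^2]$, where $\operatorname{osc}_i$ is the oscillation in coordinate $i$. Each oscillation is at most $\Delta/t$, and it vanishes unless $b-\Delta<Z<b+t+\Delta$. Hence
$$\operatorname{Ent}(f^2)\le s^2t^{-2}[g(b+t+\Delta)-g(b-\Delta)],$$
and (4) gives (S2). $\square$

### A.3 Proof of Proposition 3

**Part (i).** Put
$$H=\log\frac1{I^*},\qquad A=\min\Big\{\frac{I^*}\epsilon,\,1-\epsilon\Big\},\qquad t=\frac{2s}{\epsilon^2\sqrt{1+H}} .$$
Let $M=\log(1/A)$. Then $M\ge\epsilon$ and $H\le M+\log(1/\epsilon)$. So $1+H\le1/\epsilon+M\le2M/\epsilon^2$, which gives
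$$t^2M\ge2s^2/\epsilon^2 .\tag{5}$$

We claim that for every $b$,
$$g_j(b)>\epsilon I^*\ \Longrightarrow\ g_j(b+t+\Delta)\ge A .\tag{6}$$
If (6) failed, (S2) would give $t^2\epsilon I^*M<2s^2A\le2s^2I^*/\epsilon$. This contradicts (5).

Call item $j$

- *starved* if $g_j(b_j+\log(1/\epsilon))\le\epsilon I^*$,
- *sated* if $P_j(Z_j<b_j)\ge A$,
- *marginal* if it is neither.

Condition on all qualities except $b_j$. This fixes $g_j$ and $b^-=\inf\{b:g_j(b)>\epsilon I^*\}$. If $b_j<b^--\log(1/\epsilon)$, the item is starved. If $b_j>b^-+t+\Delta$, it is sated by (6). So it is marginal only when $b_j$ lies in an interval of length $L(I^*)$, which has probability at most $L(I^*)/\sigma$.

Recall that $\lambda$ does not depend on the qualities. By Markov's inequality, with probability at least $1-L(I^*)/(\epsilon\sigma)$ the marginal items have $\lambda$-weight at most $\epsilon$. By (1), the sated items always have weight at most $\min\{1,I^*/A\}\le I^*+\epsilon$.

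On this event the starved items have weight $S\ge1-I^*-2\epsilon$. Apply (2) with $\log(1/\epsilon)$ in place of $t$. For every $\gamma$,
$$\pi(\gamma)\ge(1-\epsilon)(\gamma-\epsilon)_+S\ge\gamma S-2\epsilon\ge\gamma(1-I^*)-4\epsilon .$$

**Part (ii).** Let $F_j=g_j/I^*$. We claim that for every $b$,
$$|F_j(b)-1|+|F_j(b+\sigma/2)-1|\ge c .\tag{7}$$
This is clear if either term is at least $1/2$. Otherwise $g_j(b)\ge I^*/2$ and $g_j(b+\sigma/2)\le2I^*$. Then (S2) gives
$$F_j(b+\sigma/2)-F_j(b)\ge\frac{\sigma^2}{16s^2}\log\frac1{2I^*}\ge c,$$
which proves (7).

Integrating (7) over the first half of the range of $b_j$ gives $\mathbb E|F_j(b_j)-1|\ge c/2$.

Given the other qualities, $b_j$ is almost surely a continuity point of $g_j$. So (1) gives $\mathbb E\sum_j\lambda_jF_j(b_j)\le1$. Since $z_+=(|z|+z)/2$,
$$\mathbb E\sum_j\lambda_j\big(1-F_j(b_j)\big)_+\ge c/4 .$$

Now put $t=c\sigma/16$. The laws of $b_j$ and $b_j+t$ are at total variation distance $c/16$, and each positive part lies in $[0,1]$. So replacing $b_j$ by $b_j+t$ lowers the left side by at most $c/16$. Replacing 1 by $\gamma=1-c/16$ lowers it by at most another $c/16$. Taking expectations in (2) completes the proof. $\square$

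## B Proofs of the results in Sections 4 and 6

We use the standard characterization of capacity [16]. If $Y'$ is finite and has capacity $C'$, there is a distribution $\nu$ on $Y'$ such that $D(P_y\|P_\nu)\le C'$ for all $y\in Y'$, with equality on the support of $\nu$.

Write $\bar\ell=\sum_y\nu(y)\ell_y$. Then $\log(\bar\ell/\ell_y)$ is a margin of $y$, and its mean under $P_y$ is $-D(P_y\|P_\nu)$.

### B.1 Proof of Theorem 1 and Corollary 1

**Part (i).** Choose a finite $Y'\subseteq Y$ with capacity at least $C-1$, and take $\nu$ as above. Draw $N=2n$ items independently from $\nu$.

Fix $j$ and $y_j$. By (S1), outside a set of $P_j$-measure at most $e^{-u^2/(2s^2)}$,
$$\ell_j(x)\ge e^{C-1-u}\bar\ell(x)\ge Ne^{\sigma+u}\bar\ell(x).$$
For such $x$ and $h\ne j$, the random variable $\ell_h(x)$ has mean $\bar\ell(x)$. Markov's inequality bounds the probability that $\ell_h(x)\ge e^{-\sigma}\ell_j(x)$ by $e^{-u}/N$. A union bound over $h$ gives $\mathbb E\,e_j(\sigma)\le\eta$.

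Some draw therefore has $\frac1N\sum_je_j(\sigma)\le\eta$. At least $n$ of its items have $e_j(\sigma)\le2\eta$. Keep $n$ of these. Deleting the others cannot increase any $e_j(\sigma)$.

For qualities of spread at most $\sigma$, showing every user her favorite now gives $U_{\min}=1$ and
$$I_j\ge1-e_j(\sigma)\ge1-2\eta .\tag{8}$$
Since $I^*\le1$, this policy is feasible for all $\gamma\le1-2\eta$.

**Part (ii).** Take $Y'$ to be the set of items in the catalog, so that $C'\le C$. By (S1), every policy satisfies
$$I_j\le P_j\big(\ell_j>e^{C+u}\bar\ell\big)+e^{C+u}\int\rho_j\bar\ell\,d\mu\le e^{-u^2/(2s^2)}+e^{C+u}\int\rho_j\bar\ell\,d\mu .$$
Averaging over $j$ gives
$$\frac1n\sum_jI_j\le e^{-u^2/(2s^2)}+\frac{e^{C+u}}n\le\eta .\tag{9}$$
So $I^*\le\eta$. Since $L$ is increasing, Proposition 3(i) gives the rest.

**The corollary.** Take $u=|R-C_0|d/4$, so that $\eta=e^{-\Omega(d)}$. The first claim follows from part (i). For the second, $L(\eta)$ is bounded for each fixed $\epsilon$, so part (ii) applies with probability tending to 1. For the third, $s^{-2}\log(1/(2\eta))$ is bounded away from zero. So Proposition 3(ii) applies with a constant $c>0$ that is independent of $d$ and of the catalog. $\square$

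### B.2 Proof of Theorem 2

The first claim follows as in (8). For the second, suppose $e_j(\sigma)>\epsilon$ for some $j$.

If $I^*\le1/2$, draw the log-qualities independently and uniformly from $[0,K]$. Since $L(I^*)<\epsilon K$, Proposition 3(i) gives the claim with positive probability.

If $I^*>1/2$, let $Z=\log\max_{h\ne j}\ell_h-\log\ell_j$ and $r=s\sqrt{2\log(1/\epsilon)}$. We have $P_j(Z\ge-\sigma)>\epsilon$, so the upper tail in (S1) forces $\mathbb EZ>-\sigma-r$. The lower tail then gives $P_j(Z\le-\sigma-2r)\le\epsilon$.

Set $b_j=0$ and $b_h=\sigma+K$ for $h\ne j$. Since $K\ge2r+\log(1/\epsilon)$, item $j$ is within a factor $\epsilon$ of the favorite only where $Z\le-\sigma-2r$. By (3),
$$\frac\gamma2\le I_j\le\epsilon+\frac{\pi(\gamma)}{1-\epsilon}.$$
Hence $\pi(\gamma)\ge\gamma/2-2\epsilon$. $\square$

### B.3 Proof of Theorem 4

Part (ii) is Theorem 1(ii), applied to the signal population.

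For part (i), show every user the item with the highest estimated utility. By (8), the fully observed users alone give each item at least $(1-\alpha)(1-2\eta)$.

By (9) for the signal population, under any policy the other users contribute at most $\alpha\eta$ to the average item. So optimal item fairness in this market is at most $1-\alpha+\alpha\eta$. Our policy is therefore feasible up to the level
$$\frac{(1-\alpha)(1-2\eta)}{1-\alpha+\alpha\eta}\ge1-\frac{3\eta}{1-\alpha}.\qquad\square$$

## C Proof of Theorem 3

### C.1 Main proof

Let $\kappa=k/n$. Let $G(z)$ be the $P_y$-measure of the spherical cap centered at $y$ that has $\mu$-measure $z$. The function $G$ is increasing and concave, with $G(z)\ge z$. Its derivative $G'(z)$ is the value of $\ell_y$ on the boundary of the cap. Define
$$\psi_d(t)=\frac{G(\kappa t)}{G(\kappa)},\qquad\varphi_d(t)=\frac{G'(\kappa t)}{G'(\kappa)} .$$

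Since $\ell_y$ increases with $\langle x,y\rangle$, an item with exposure $\kappa t$ has $I_j\le G(\kappa)\psi_d(t)$. Exposures average to $\kappa$, so $I^*\le G(\kappa)$. Under exposure fairness, the optimal guarantee is exactly $\kappa$.

We use two lemmas, proved in Section C.2.

**Lemma 1.** *Locally uniformly on $(0,\infty)$, we have $\varphi_d(t)\to t^{-1/\theta}$ and, if $\theta>1$, $\psi_d(t)\to t^{1/p}$. Also, $\theta\le1$ exactly when $R\le\lim C/d$.*

**Lemma 2.** *Let $t:[1,q_{\max}]\to(0,\infty)$ be continuous with $\mathbb E\,t(q)<1$, and let $\epsilon>0$. With probability tending to 1, there is a policy with the following properties.*

- *Uniformly in $j$, item $j$ has exposure at least $(1-o(1))\kappa t(q_j)$, and $I_j\ge(1-o(1))G(\kappa t(q_j))$.*
- *If $\theta\le1$, then $U_{\min}\ge1-\epsilon$. If $\theta>1$, then $U_{\min}\ge\mathbb E[q\,t(q)^{1/p}]/\|q\|_\theta-\epsilon$.*

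**Part (i).** Apply Lemma 2 with $t\equiv1-\delta>\gamma$. Concavity gives $\psi_d(1-\delta)\ge1-\delta$. So the policy is feasible under both notions of item fairness, and $U_{\min}\ge1-\epsilon$.

**Part (ii).** The constant $c$ exists by the intermediate value theorem. Put $\zeta=c^{1-p}/p$. Elementary calculus gives
$$qa-\zeta a^p\le q\,a_\gamma(q)-\zeta a_\gamma(q)^p\qquad\text{for all }a\ge\gamma .\tag{10}$$
Consequently
$$\|q\|_\theta V_\theta(\gamma)=\max\{\mathbb E[q\,a(q)]:\ \mathbb E\,a(q)^p\le1,\ a\ge\gamma\}.\tag{11}$$
In particular $V_\theta$ is concave in $\gamma$, and so it is continuous on $(0,1)$.

*Lower bound.* Fix $\gamma'\in(\gamma,1)$, and apply Lemma 2 with $t=(1-\delta)a_{\gamma'}^p$. By Lemma 1,
$$I_j/G(\kappa)\ge(1-\delta)^{1/p}\gamma'-o(1),$$
which exceeds $\gamma$ for small $\delta$. The policy is thus feasible, and $U_{\min}\ge(1-\delta)^{1/p}V_\theta(\gamma')-\epsilon$. Let $\delta,\epsilon\to0$ and $\gamma'\downarrow\gamma$.

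*Upper bound.* Apply Lemma 2 first with $t\equiv1-\delta$, and then with $t=(1-\delta)(q/\|q\|_\theta)^\theta$. Every policy has $\sum_jq_jI_j\le\int T\,d\mu$. Using Lemma 1 and the law of large numbers, and letting $\delta\to0$, we obtain with probability tending to 1
$$I^*\ge(1-o(1))G(\kappa),\qquad\int T\,d\mu\ge(1-o(1))\,nG(\kappa)\|q\|_\theta .\tag{12}$$

Take any feasible policy and write its exposures as $\kappa t_j$, so that $\frac1n\sum_jt_j=1$. By (12), $\psi_d(t_j)\ge\gamma-o(1)$. Fix $\gamma'\in(0,\gamma)$. Since $\psi_d$ is increasing and $\psi_d(\gamma'^p)\to\gamma'$, all $t_j^{1/p}$ are at least $\gamma'$ for large $d$.

Next, for each $\delta>0$ and all large $d$,
$$\psi_d(t)\le t^{1/p}+\delta(1+t)\qquad\text{for all }t\in[0,1/\kappa].$$
To see this, choose $M$ with $M^{1/p-1}<\delta$. On $[0,M]$ the convergence of $\psi_d$ is uniform, by monotonicity. For $t\ge M$, concavity gives $\psi_d(t)\le t\psi_d(M)/M\le\delta t$.

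Combining this bound with (10) at level $\gamma'$ and the law of large numbers,
$$\frac{\sum_jq_jI_j}{nG(\kappa)}\le\frac1n\sum_jq_jt_j^{1/p}+2\delta q_{\max}\le\mathbb E[q\,a_{\gamma'}(q)]+2\delta q_{\max}+o(1).$$
Finally, $U_{\min}\int T\,d\mu\le\sum_jq_jI_j$. By (12), $U_{\min}\le V_\theta(\gamma')+2\delta q_{\max}+o(1)$. Let $\delta\to0$ and $\gamma'\uparrow\gamma$.

Under exposure fairness the constraint is $t_j^{1/p}\ge\gamma^{1/p}$. Both bounds then hold with $\gamma^{1/p}$ in place of $\gamma$.

**Part (iii).** By Hölder's inequality, the maximum in (11) equals $\|q\|_\theta$ exactly when $a=(q/\|q\|_\theta)^{\theta-1}$ is feasible. This gives the stated range of $\gamma$. The feasible choice $a^p=\gamma^p+(1-\gamma^p)(q/\|q\|_\theta)^\theta$ gives the bound $V_\theta(\gamma)\ge(1-\gamma^p)^{1/p}$ used in Section 5.

For monotonicity, let $z\in[0,q_{\max}]$ and $\bar q=\max\{q,z\}$. For any $a$ feasible in (11), Hölder's inequality gives $\mathbb E[qa]\le\|\bar q\|_\theta-\gamma\,\mathbb E(\bar q-q)$. Equality holds for $a=a_\gamma$ when $cz^{\theta-1}=\gamma$. This $z$ is below $q_{\max}$, since otherwise $a_\gamma\equiv\gamma<1$. Hence
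$$V_\theta(\gamma)=\min_{0\le z\le q_{\max}}\Phi(\theta,z),\qquad\Phi(\theta,z)=\frac{\|\bar q\|_\theta-\gamma\,\mathbb E(\bar q-q)}{\|q\|_\theta}.$$
So $V_\theta(\gamma)$ is continuous in $\theta$. It suffices to show that $\partial_\theta\Phi\le0$ at this minimizing $z$, since the upper right Dini derivative of $V_\theta(\gamma)$ is then nonpositive everywhere.

Put $f=q^\theta/\mathbb Eq^\theta$, $\bar f=\bar q^\theta/\mathbb E\bar q^\theta$ and $r=\mathbb Eq^\theta/\mathbb E\bar q^\theta\le1$. Using $\partial_\theta\log\|q\|_\theta=\operatorname{Ent}(f)/\theta^2$ and its analogue for $\bar q$,
$$\theta^2\|q\|_\theta\,\partial_\theta\Phi=\|\bar q\|_\theta\operatorname{Ent}(\bar f)-\mathbb E[qa_\gamma]\operatorname{Ent}(f).$$
Since $a_\gamma=(\bar q/\|\bar q\|_\theta)^{\theta-1}$,
$$\mathbb E[qa_\gamma]=\|\bar q\|_\theta\,\mathbb E[\bar f\,q/\bar q]\ge\|\bar q\|_\theta\,\mathbb E[\bar f\,(q/\bar q)^\theta]=r\|\bar q\|_\theta .$$

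It remains to prove $\operatorname{Ent}(\bar f)\le r\operatorname{Ent}(f)$. We have $\bar f=\max\{rf,c_0\}$ for a constant $c_0>0$. Let $f'=rf+1-r$, which has mean 1 and satisfies $f'\ge rf$. By convexity,
$$r\operatorname{Ent}(f)\ge\operatorname{Ent}(f')\ge\operatorname{Ent}(\bar f)+\mathbb E[(f'-\bar f)\log(\bar f/c_0)].$$
The last term is nonnegative, because $f'\ge rf=\bar f$ wherever $\bar f>c_0$. $\square$

### C.2 Supporting lemma proofs

**Proof of Lemma 1.** Under $\mu$, the inner product $\langle x,y\rangle$ has the log-concave density $f(z)\propto(1-z^2)^{(d-3)/2}$. Write the cap of measure $\kappa$ as $\{\langle x,y\rangle\ge r_d\}$. By Laplace's method, $r_d\to r\in(0,1)$, where $-\frac12\log(1-r^2)=R$. Put $h=r/(1-r^2)=\beta\theta$.

Let $m_d(z)=f(r_d+z/d)/f(r_d)$. Then $m_d(z)\to e^{-hz}$. Log-concavity gives $m_d(z)\le e^{-h_dz}$ for all real $z$, with $h_d\to h$.

The cap with threshold $r_d+z/d$ has measure $\kappa t_d(z)$. By dominated convergence,
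$$t_d(z)=\frac{\int_z^\infty m_d}{\int_0^\infty m_d}\to e^{-hz},\qquad\varphi_d(t_d(z))=e^{\beta z}.$$
If $h>\beta$, dominated convergence also gives
$$\psi_d(t_d(z))=\frac{\int_z^\infty e^{\beta v}m_d(v)\,dv}{\int_0^\infty e^{\beta v}m_d(v)\,dv}\to e^{-(h-\beta)z}.$$
All these functions are monotone and have continuous, strictly monotone limits. The locally uniform convergence follows.

For the capacity, we have $\sum_y\nu(y)D(P_y\|P_\nu)=D(P_{y_0}\|\mu)-D(P_\nu\|\mu)$ for any fixed $y_0$, by rotational symmetry. The last term tends to 0 as $\nu$ approaches the uniform law. So $C=D(P_{y_0}\|\mu)$.

By Laplace's method, $\langle x,y_0\rangle$ concentrates under $P_{y_0}$ at the point $r_0$ with $r_0/(1-r_0^2)=\beta$, and $C/d\to-\frac12\log(1-r_0^2)$. Thus $R\le\lim C/d$ is equivalent to $r\le r_0$, which is equivalent to $\theta\le1$. $\square$

**Proof of Lemma 2.** Let $\kappa\xi_j(x)$ be the $\mu$-measure of the cap centered at $y_j$ whose boundary passes through $x$. For fixed $x$, the $\xi_j$ are i.i.d. uniform on $[0,1/\kappa]$ and independent of the qualities. The user's utilities are proportional to $v_j=q_j\varphi_d(\xi_j)$. Her proposed list is
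$$A(x)=\{j:\xi_j(x)\le t(q_j)\}.$$

*Concentration for one user.* Put $\tau=\|q\|_\theta$. Fix $M>\tau$ so large that $v_j>M$ implies $j\in A(x)$ for all large $d$. This is possible by Lemma 1, because $t$ is bounded away from zero. Define
$$S_0=\frac{|A(x)|}k,\qquad S_1=\frac1k\sum_{j\in A(x)}\min\{v_j,M\},\qquad S_2=\frac1k\sum_j\big(\min\{v_j,M\}-\tau\big)_+ .$$
The summands are i.i.d., nonnegative and bounded, and they vanish once $\xi_j$ exceeds a constant. By bounded convergence, the three means tend to
$$s_0=\mathbb E\,t(q)<1,\qquad s_1=\mathbb E\int_0^{t(q)}\min\{q\xi^{-1/\theta},M\}\,d\xi,\qquad s_2=\mathbb E\int_0^\infty\big(\min\{q\xi^{-1/\theta},M\}-\tau\big)_+d\xi .$$

Fix $0<\delta<\min\{1-s_0,s_1\}$, and call $x$ *bad* if $|S_i-s_i|>\delta$ for some $i$. Each sum $kS_i$ has variance $O(k)$. By Bernstein's inequality, a fixed $x$ is bad with probability at most $e^{-c_1k}$, for a constant $c_1>0$ and all large $d$. By Fubini's theorem and Markov's inequality, with probability tending to 1 the bad users have $\mu$-measure at most $e^{-c_1k/2}$.

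*The policy.* Give each bad user her $k$ favorites. Give every other user the list $A(x)$, which has at most $k$ items, padded arbitrarily to length $k$.

*Items.* Item $j$ is shown to a cap of measure $\kappa t(q_j)$, apart from bad users. Since $\ell_j\le e^{\beta d}$, removing the bad users costs it at most $e^{\beta d-c_1k/2}$ in exposure or utility. This is $o(\kappa)$, because $k/d\to\infty$ and $\kappa=e^{-O(d)}$. As $G(z)\ge z$, the first claim follows.

*Users.* Bad users have $U=1$. For any other user, let $E=\frac1k\sum_j(v_j-M)_+$. Her list contains every item with $v_j>M$, so its total value is at least $k(S_1+E)$. Her best $k$ items have total value at most
$$k\tau+\sum_j(v_j-\tau)_+=k(\tau+S_2+E).$$
Therefore
$$U(x)\ge\min\Big\{1,\ \frac{s_1-\delta}{\tau+s_2+\delta}\Big\}.$$

Now consider $M\to\infty$.

- If $\theta>1$, direct integration gives $s_1\to p\,\mathbb E[q\,t(q)^{1/p}]$ and $\tau+s_2\to p\tau$. The ratio of these limits is the claimed value, which is at most 1 by Hölder's inequality.
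- If $\theta\le1$, then $s_1\to\infty$, while $s_2-s_1\le\mathbb E\int_{t(q)}^\infty(q\xi^{-1/\theta}-\tau)_+\,d\xi$ stays bounded above. So the lower bound on $U(x)$ tends to 1.

Choosing first $M$ large and then $\delta$ small proves the second claim. $\square$
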